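# Deterministic Approximation of Kinship Relaxations in Single-Exponential Time

Claude

*Autonomous unpublished manuscript*

***Abstract*— The kinship relaxation of a chance constraint requires the mean of $\kappa(f(q))$, where $f$ is a polynomial of degree $\sigma$ in $d$ independent parameters and $\kappa$ is a kinship polynomial of degree $\rho$. With exact cubature, the exponent of $d$ in the cost grows linearly with $\rho$. It is shown that, for fixed $\sigma$ and log-concave (or symmetric $\pm1$) parameters, this mean can be computed deterministically, with relative error $\delta$, in time polynomial in $2^\rho$, $d$ and $1/\delta$. The same holds for the moment of $f$ of any even order $\rho$. Two lower bounds are proven for quadratic $f$ and uniform parameters. Under the Gap Exponential Time Hypothesis, the dependence on $\rho$ cannot be subexponential. Unless FPT = W[1], $1/\delta$ cannot be replaced by $\log(1/\delta)$, even if $2^\rho$ is replaced by an arbitrary computable function.**

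## I. Introduction

This paper studies how fast the kinship relaxation of Dabbene, Feng and Lagoa [5], [10] can be evaluated without randomization. Their starting point is the problem

$$\min_{x\in\mathcal X}\ c^\top x\quad\text{subject to}\quad \mathrm{Prob}\{f(x,q)>0\}\le\epsilon, \tag{1}$$

where $f\ge-1$ is convex in $x$ and is a polynomial of degree at most $\sigma$ in independent parameters $q_1,\dots,q_d$. A *kinship function* $\kappa$ is convex, nonnegative and nondecreasing on $[-1,\infty)$, with $\kappa(0)=1$. The convex constraint

$$V_\kappa(x):=\mathbb E\,\kappa(f(x,q))\le\epsilon \tag{2}$$

then implies the constraint in (1); see [2], [20] for related bounds.

When $\kappa$ is a polynomial of degree $\rho$, the mean in (2) is computed in [5] by a Smolyak formula with about $(2d)^\ell/\ell!$ nodes, where $\ell=\lfloor\sigma\rho/2\rfloor$. This is polynomial for fixed $\rho$. However, a small risk level generally calls for $\rho$ of order at least $\log(1/\epsilon)$. For $\epsilon=1/d$, every exact formula then has $d^{\Omega(\log d)}$ nodes (Proposition 1). Better cubature formulae, such as those of [14], cannot remove this growth.

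For log-concave parameters, Monte Carlo sampling reaches relative error $\delta$ with $2^{O(\rho)}/\delta^2$ samples. It may fail, though, and avoiding failure is a main purpose of the kinship approach.

The closest deterministic results we know are those of De, Diakonikolas and Servedio [6] for $\sigma=2$ and of De and Servedio [7] for fixed $\sigma$. They approximate $\mathbb E|f|^\rho$ on $\{-1,1\}^d$, for even or odd $\rho$, in time polynomial in $d$ times a function of $\rho$ and $\delta$. That function is not polynomial in $2^\rho/\delta$. The generators for polynomial threshold functions in [15], [18] have seed length polynomial in the inverse error, and here the error would have to be exponentially small in $\rho$.

We obtain the following results.

i) For fixed $\sigma$ and log-concave or symmetric $\pm1$ parameters, $V_\kappa(x)$ can be computed deterministically with relative error $\delta$ in time $(2^\rho d/\delta)^{O(1)}$. So can $\mathbb Ef^\rho$ for even $\rho$. For $\rho=O(\log(1/\epsilon))$, the time is polynomial in $d$, $1/\epsilon$ and $1/\delta$.

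ii) Under the Gap Exponential Time Hypothesis, time $2^{o(\rho)}d^{O(1)}$ is impossible, already for $\sigma=2$, uniform parameters and $\delta=1/2$.

iii) For $\sigma=2$ and uniform parameters, evaluation to high precision is W[1]-hard in the parameter $\rho$.

The algorithm has two parts. Section III builds signed cubature rules with error $2^{-P}$ and $2^{O(P)}$ nodes in $P^{O(1)}$ variables. It uses a Nisan–Wigderson generator [21] based on the multiparty bound of [1], as in [16], together with the multiplicativity of that bound [23]. Reducing error by signed weights is an idea familiar from Smolyak formulae and from [3]. The additional step here is to alternate compression and correction, so that the corrections are themselves compressed in later rounds.

Section IV reduces the number of variables. It combines the invariance principle of [19] and a dimension reduction in the spirit of [13], with corrections on many scales that make the error exponentially small.

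## II. Notation and Problem Formulation

### A. Notation

For a random variable $h$, let $\|h\|_r=(\mathbb E|h|^r)^{1/r}$. The Euclidean norm of an array $\Pi$ is $|\Pi|$. The letter $C$ and the symbol $O(\cdot)$ denote constants that depend only on $\sigma$, and in Section III also on a fixed integer $\nu$. They may change from line to line.

### B. Problem Formulation

Except in Corollary 1, the design $x$ is fixed, and we write $f(q)$ and $V_\kappa=\mathbb E\kappa(f)$.

*Assumption 1 (Uncertainty):* The degree bound $\sigma$ is fixed. The parameters $q_1,\dots,q_d$ are independent. Either each has a log-concave density, or each is uniform on $\{-1,1\}$.

*Assumption 2 (Data):* The coefficients of $f$ and $\kappa$ are given rational numbers. The moments of each $q_i$ are rational and computable in time polynomial in their order and the input length.

Uniform, Gaussian, exponential and Laplace parameters with rational data are covered. Running times omit a factor polynomial in the input length.

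Two known inequalities are used throughout. First, if $h$ is a polynomial of degree at most $s$ in the $q_i$ and in further independent Gaussian variables, then

$$\|h\|_{r'}\le (Cr'/r)^s\,\|h\|_r,\qquad 1\le r\le r', \tag{3}$$

with $C$ absolute. This is [4, Theorem 7] in the log-concave case and hypercontractivity [22] in the other.

Second, let $T_v$ be finite nonnegative arrays, each depending on some of a common list of indices. If every index occurs in at least $s$ arrays, then

$$\sum_{\text{all indices}}\ \prod_vT_v\le\prod_v\|T_v\|_{\ell_s}. \tag{4}$$

This form of Finner's inequality [11] follows by summing out one index at a time, using Hölder's inequality and the monotonicity of $\ell_s$ norms.

## III. Signed Cubature in Few Variables

*Definition 1:* A *test* on a product of finite sets, called *blocks*, is a product of complex functions of modulus at most one, each depending on at most $\sigma$ blocks.

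For example, $e^{\mathrm ih}$ is a test whenever $h$ is a real polynomial of degree at most $\sigma$. Fixing some blocks of a test leaves a test.

### A. A Compression Step

Fix an integer $\nu\ge1$. Put $r=8\nu+2$ and $k=\sigma r$, choose a prime $\tau\ge k2^{k+2}$, and set

$$t=\tau^r,\qquad\lambda=k2^{k+2}\tau\le\tau^2 .$$

We generate $t$ blocks of $s$ bits from a seed of $\lambda s$ bits. Let $\mathbb K$ be the field with $2^{s'}$ elements, where $s'=2^{k+2}s$. Let $\mathrm{pr}:\mathbb K\to\mathbb F_2^s$ be linear and onto. The seed is a uniform array $X_{a,b}\in\mathbb K$, with $1\le a\le k$ and $b\in\mathbb F_\tau$. The outputs are indexed by the polynomials $u$ of degree less than $r$ over $\mathbb F_\tau$:

$$x_u(X)=\mathrm{pr}\Big(\prod_{a=1}^kX_{a,u(a)}\Big).$$

Let $\Gamma$ be their joint law, let $U$ be the uniform law on $t$ blocks, and put $D=U-\Gamma$.

*Lemma 1:* If $s\ge t\log_2(2t)$, then every test $F$ on $mt$ blocks satisfies

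$$\Big|\int F\,\mathrm dD^{\otimes m}\Big|\le2^{-sm/t}.$$

*Proof.* Order the $t$ indices, and replace uniform blocks by generated blocks one at a time. This writes $-D=\sum_uD_u$, where $D_u$ is the difference of the two probability laws after and before block $u$ is replaced.

The tensor power has $t^m$ terms. In each term, some index $u$ occurs in $m'\ge m/t$ of the $m$ copies. Fix the blocks of the other copies, at the cost of a factor at most $2^m$.

In one copy, integration against $D_u$ equals

$$\sum_{\chi\ne1}\mathbb E\big[\chi(x_u-x_u(X))\,F\big].$$

Here $\chi$ runs over the nontrivial characters of $\mathbb F_2^s$, the blocks before $u$ are generated, and the others, including $x_u$, are uniform.

In each of the $m'$ copies, fix the character, the uniform blocks, and the seed entries $X_{a,b}$ with $b\ne u(a)$. Let $X^a$ collect the entries $X_{a,u(a)}$ of all these copies. A generated block with index $u'\ne u$ depends on $X^a$ only if $u'(a)=u(a)$, which holds for at most $r-1$ values of $a$. Since $\sigma(r-1)<k$, every factor of $F$ omits one of $X^1,\dots,X^k$.

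As in [1], we may therefore remove $F$ by applying the Cauchy–Schwarz inequality once for each $X^a$. The modulus of the expectation, raised to the power $2^k$, is at most

$$\prod_{\text{copies}}\mathbb E\,\chi\Big(\mathrm{pr}\prod_{a=1}^k(Y_a-Y_a')\Big)\le(k2^{-s'})^{m'},$$

where the $Y_a,Y'_a$ are independent and uniform on $\mathbb K$. The inequality holds because averaging over $Y_k$ gives zero unless one of the other differences vanishes.

Each copy thus contributes at most $2^{1-4s}$ per character, and at most $2^{-2s}$ in total. The integral is at most $(2t)^m2^{-2sm/t}\le2^{-sm/t}$. □

### B. Repeated Compression

*Theorem 1:* Let $P$ and $N\le P^\nu$ be positive integers. Let $\eta_1,\dots,\eta_N$ be signed measures of total variation at most one, each on at most $P^\nu$ points. In time $2^{O(P)}$ one can compute a cubature rule, with weights of modulus $2^{O(P)}$, that integrates every test against $\eta_1\otimes\dots\otimes\eta_N$ with error at most $2^{-P}$.

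*Proof.* We may assume that $P$ exceeds a large constant.

*Reduction to uniform bits.* Take $s=\lceil\sqrt P\rceil$. To each atom $a$ of $\eta_i$ assign its own set of $n_a=\lceil(2^s-P^\nu)|\eta_i(a)|\rceil$ strings of $s$ bits, each with weight $2^s\eta_i(a)/n_a$. Unassigned strings receive weight zero. All weights have modulus at most $1+1/N$. The required integral is therefore $e$ times the uniform mean of a test on $N$ blocks of $s$ bits.

*One round.* Suppose there are $T\le P^{O(1)}$ uniform blocks of $s$ bits, with $\sqrt P\le s\le P$. Add dummy blocks and form $G=\lceil T/t\rceil$ groups of $t$ blocks. Then

$$U^{\otimes G}=\sum_{J\subseteq\{1,\dots,G\}}D^{\otimes J}\otimes\Gamma^{\otimes J^c}.$$

Discard the terms with $|J|>m:=\lceil4tP/s\rceil$. By Lemma 1, the error on any test is at most

$$\sum_{j>m}(G2^{-s/t})^j\le2^{-sm/(2t)}\le2^{-2P}.$$

In the other terms substitute $D=U-\Gamma$. This leaves at most $(2G+1)^m=2^{O(\sqrt P\log P)}$ measures $U^{\otimes J}\otimes\Gamma^{\otimes J^c}$, with $|J|\le m$ and coefficients $\pm1$.

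In each such measure, regard every seed as a new block of $\lambda s$ bits. Pad the at most $mt$ uncompressed blocks to that length. Each old block is a function of one new block, so tests remain tests. The total number of bits changes from $B=Ts$ to at most

$$\lambda s(G+mt)\le(\lambda/t)B+O(P). \tag{5}$$

*Iteration.* Perform $h=\lceil(\log_\tau P)/8\rceil$ rounds, each applied to every measure produced by the previous one. Since $\lambda^h\le\tau^2P^{1/4}$, the block length stays below $P$. Since $(t/\lambda)^h\ge P^\nu$, (5) shows that each final measure uses $O(P)$ bits. These can be enumerated.

The total number of measures produced is $2^{O(\sqrt P\log^2P)}$. The total error is at most $2^{O(\sqrt P\log^2P)}2^{-2P}\le2^{-P}$. □

## IV. Reduction to Few Variables

In this section $\|f\|_2=1$, and $p\ge\log_2d$ is an even integer larger than a suitable constant. We reduce the moments of $f$ up to order $p$ to integrals in $p^{O(1)}$ variables.

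### A. A Graded Expansion

Let $\xi_i$ be the vector of orthonormal polynomials of degrees $1,\dots,\sigma$ in $q_i$. In the $\pm1$ case, $\xi_i=q_i$. Each $\xi_i$ has mean zero and identity covariance. We have $f(q)=\mathsf f(\xi)$, where $\mathsf f$ has degree at most $\sigma$, is affine in each $\xi_i$, and has squared coefficients summing to one.

Let $I_i$ be the sum of the squared coefficients of the monomials involving $\xi_i$. Order the parameters so that $I_1\ge I_2\ge\cdots$. Since $\sum_iI_i\le\sigma$,

$$\sum_{i>R}I_i^2\le\sigma^2/R. \tag{6}$$

Put $R_0=p^{C_0}$, where the integer $C_0$ is chosen below, and $R_k=R_0^{2^k}$. Let $L$ be the first index with $R_L\ge d$. If $L=0$, no reduction is needed, so assume $L\ge1$. Note that $L\le p$.

Call the coordinates of $\xi_i$ with $i>R_0$ *light*. Let $g_1,\dots,g_{R_{L-1}}$ be vectors of signs indexed by the light coordinates. Define the indexed families

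$$\mathcal G_l=\big(g_c/\sqrt{R_l}\big)_{c\le R_l},\qquad0\le l<L,$$

and let $\mathcal G_L$ be the standard basis of the light coordinates. Set $A_l=\sum_{v\in\mathcal G_l}vv^\top$, so that $A_L=\mathrm{Id}$. With independent standard Gaussians $y_1,\dots,y_{R_0}$, put

$$\zeta=\Big(\xi_1,\dots,\xi_{R_0},\ R_0^{-1/2}\sum_{c\le R_0}y_cg_c\Big),\qquad\tilde f=\mathsf f(\zeta).$$

Then $\tilde f$ has degree at most $\sigma$ in the $2R_0$ variables $z=(q_1,\dots,q_{R_0},y)$.

Let $K_{i,r}$ be the cumulant tensor of order $r$ of $\xi_i$, and let $\nabla_i$ be the gradient in $\xi_i$. For $1\le k\le L$ define

$$\mathcal D_{k,2}=\tfrac12\langle A_k-A_{k-1},\nabla^2\rangle,\qquad
\mathcal D_{k,r}=\frac1{r!}\sum_{R_{k-1}<i\le\min(R_k,d)}\langle K_{i,r},\nabla_i^r\rangle\quad(r\ge3).$$

Their sum $\mathcal D$ is the difference of the formal cumulant series of the light parts of $\xi$ and $\zeta$, evaluated at $\nabla$. Hence

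$$\mathbb Ef^j=\mathbb E\big[(e^{\mathcal D}\mathsf f^j)(\zeta)\big]. \tag{7}$$

The series is finite because it acts on a polynomial.

Call $\mathcal D_{k,r}$ a *letter* of level $k$ and *grade* $r2^{k-1}$. A *word* $\omega$ is a sequence of letters. Its grade is the sum of their grades, and $\mathcal D_\omega$ is their product. Thus $e^{\mathcal D}=\sum_\omega\mathcal D_\omega/(\text{length of }\omega)!$. There are at most $2^n$ letters of grade $n$, and hence at most $4^n$ words of grade $n$.

### B. Choice of the Sign Vectors

A *vertex* is a copy of a tensor $\nabla^s\mathsf f(\zeta)$, with $s\le\sigma$ and derivatives in the light coordinates. It has $s$ slots.

A *piece* $\Pi$ consists of one or two vertices, some of whose slots are joined in pairs, that is, contracted through matrices $A_l$. At most one join may instead use $A_l-\mathrm{Id}$, in which case the piece is *marked at level $l$*. Each free slot is assigned a family $\mathcal G_l$ and is evaluated on its vectors. A piece is thus an array with one index per free slot. There are at most $p^C$ pieces.

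For an unmarked one-vertex piece with a chosen free slot assigned to $\mathcal G_L$, let $\Pi_i$ be the subarray in which this slot is a coordinate of $\xi_i$. Define

$$\Theta(z)=1+\sum_\Pi|\Pi|^2+\sum_l\ \sum_{\Pi\text{ marked at }l}R_l|\Pi|^2+\sum_{\Pi,\ \text{slot}}\ \sum_{l<L}R_l\sum_{i>R_l}|\Pi_i|^4 .$$

This polynomial has degree at most $4\sigma$, and

$$|\Pi|\le\Theta,\qquad|\Pi|\le\Theta R_l^{-1/2}\ \text{ if marked at }l,\qquad|\Pi_i|\le\Theta R_l^{-1/4}\ \text{ if }i>R_l. \tag{8}$$

*Lemma 2:* Sign vectors with $\|\Theta\|_{2p}\le p^C$ can be found in time $(dR_0)^{O(1)}$. The constant $C$ does not depend on $C_0$.

*Proof.* First take all signs independent and uniform. Averaging over the signs and $z$, we claim that

$$\mathbb E|\Pi|^2\le C,\qquad\mathbb E|\Pi|^2\le C/R_l\ \text{ if marked at }l,\qquad\mathbb E|\Pi_i|^4\le CI_i^2. \tag{9}$$

Summation over a free slot assigned to $\mathcal G_l$ joins two copies of the piece through $A_l$. So $|\Pi|^2$ is a full contraction of at most four vertices. Expand each vertex in the light part of $\zeta$ and integrate over $y$ by Wick's formula. This gives a bounded number of full contractions with extra joins $A_0$, in which the derivatives are taken at $\xi^0=(\xi_1,\dots,\xi_{R_0},0)$.

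Write each $A_l$ with $l<L$ as the average of $g_cg_c^\top$ over its own label $c\le R_l$. Write each identity matrix as $\mathbb Egg^\top$ for a fresh sign vector $g$. For fixed labels, the contraction becomes a product of at most four quantities

$$\nabla^s\mathsf f(\xi^0)[v_1,\dots,v_s],$$

where the $v_a$ are sign vectors, possibly repeated.

No monomial of $\mathsf f$ repeats a coordinate. Each of these quantities is therefore a sum of $s!$ orthogonal expansions, each of $L^2$ norm at most one. Its $L^4$ norm is at most $C$: apply hypercontractivity in the signs, and then (3) to the conditional second moment. Hölder's inequality gives the first bound in (9).

The third bound follows in the same way, with $\mathsf f$ replaced by its partial derivatives in $\xi_i$. These have coefficient norm at most $\sqrt{I_i}$.

A marked join vanishes if $l=L$. Otherwise it is the average of $g_cg_c^\top-\mathrm{Id}$ over $c\le R_l$. A term has mean zero unless this label equals the label of another join. That happens for a fraction at most $C/R_l$ of the labelings, which proves the second bound.

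By (6) and (9), $\mathbb E\Theta\le p^C$. Since $\Theta$ has degree at most $4\sigma$ in the signs, the same holds for $4\sigma$-wise independent signs. The standard sample space for such signs has $d^{O(1)}$ elements. Compute $\mathbb E_z\Theta$ for each, keep the smallest, and apply (3). □

### C. Decay of the Expansion

*Lemma 3:* Let $\omega$ be a word of grade $n\ge1$. There are polynomials $N_{\omega,b}(z)$ of degree at most $\sigma n$ such that, for $j\le p$,

$$(\mathcal D_\omega\mathsf f^j)(\zeta)=\sum_{b\le\min(j,n)}\frac{j!}{(j-b)!}\,\tilde f^{\,j-b}N_{\omega,b},\qquad|N_{\omega,b}|\le\big(p^CR_0^{-1/(24\sigma)}\big)^n\Theta^b .$$

Again, $C$ does not depend on $C_0$.

*Proof.* The word contains at most $n$ derivatives. By the chain rule, $N_{\omega,b}$ is a sum over their partitions into $b\le p$ classes. There are at most $p^n$ such partitions. Fix one, and regard each class as a vertex. The term vanishes unless every vertex has at most $\sigma$ slots.

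A letter with $r=2$ is an edge between vertices, possibly a loop. A letter with $r\ge3$ must meet $r$ distinct vertices, since $\mathsf f$ is affine in each $\xi_i$. In particular, $r\le p$.

By (3) and the formula for cumulants in terms of moments, the entries of $K_{i,r}$ have modulus at most $p^{Cr}$. Fix the position within $\xi_i$ of each cumulant slot and use this bound. At a total cost $p^{Cn}$, each letter with $r\ge3$ becomes a single summation index $i$.

Let $n_2$ be the total grade of the edges, and let $n_3=n-n_2$. We bound the term in two ways.

*First bound.* Select vertex-disjoint edges greedily, in decreasing order of grade. Each selection removes at most $2\sigma$ edges, so the selected edges have total grade at least $n_2/(2\sigma)$.

On a selected edge of level $k$, write

$$A_k-A_{k-1}=(A_k-\mathrm{Id})-(A_{k-1}-\mathrm{Id}).$$

Expand the difference on every edge, which produces at most $2^n$ terms. Form a marked piece from the endpoints of each selected edge, with all edges among them. Every other vertex, with its loops, forms an unmarked piece.

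Write each remaining edge as $\sum_{v\in\mathcal G_l}vv^\top$. Its index $v$ occurs in two pieces. A cumulant index meets at least three vertices, and therefore at least two pieces. We may apply (4) with $s=2$.

By (8), a selected edge of level $k$, whose grade is $2^k$, gains a factor $R_{k-1}^{-1/2}=R_0^{-2^k/4}$. The term is therefore at most

$$p^{Cn}\,\Theta^b\,R_0^{-n_2/(8\sigma)}.$$

*Second bound.* Expand every edge as $A_k-A_{k-1}$, and let each vertex with its loops be a piece. For fixed cumulant indices, sum over the edge indices by (4) with $s=2$. This leaves a product of arrays $T_v$, whose entries are norms of slices of the pieces.

Every remaining index occurs in at least three arrays, so (4) applies with $s=3$. Suppose the highest cumulant letter at $v$ has level $k$. Then (8) gives

$$\|T_v\|_{\ell_3}\le\|T_v\|_{\ell_2}^{2/3}\|T_v\|_{\ell_\infty}^{1/3}\le\Theta R_0^{-2^{k-1}/12}.$$

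The cumulant slots at $v$ account for at most $\sigma2^{k-1}$ of the grade. A vertex without such slots contributes at most $\Theta$. The term is therefore at most

$$p^{Cn}\,\Theta^b\,R_0^{-n_3/(12\sigma)}.$$

One of $n_2,n_3$ is at least $n/2$, and the lemma follows. □

*Theorem 2:* Under Assumptions 1 and 2, with $f$ and $p$ as in this section, one can compute in time $2^{O(p)}$:

(a) a polynomial $\tilde f$ of degree at most $\sigma$ in $p^{O(1)}$ independent variables $z$, each a $q_i$ or a Gaussian, with $\|\tilde f\|_p\le2\|f\|_p$;

(b) polynomials $W_{j,l}(z)$, $0\le l\le j\le p$, of degree $O(p/\log p)$ and $L^2$ norm $2^{O(p)}$, with

$$\Big|\mathbb Ef^j-\sum_{l\le j}\mathbb E\big[\tilde f^{\,l}W_{j,l}\big]\Big|\le16^{-p}\|f\|_p^j .$$

*Proof.* If $L=0$, take $\tilde f=f$, $W_{j,j}=1$ and all other $W_{j,l}=0$. Otherwise put $\tilde M=\max(1,\|\tilde f\|_p)$. Hölder's inequality and Lemma 2 give

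$$\mathbb E\big[|\tilde f|^{j-b}\Theta^b\big]\le\tilde M^jp^{Cb}.$$

By Lemma 3, all words of grade $n\ge1$ together contribute at most $(p^CR_0^{-1/(24\sigma)})^n\tilde M^j$ to (7). Choose $C_0$ so that this is at most $p^{-n}\tilde M^j$.

The empty word contributes $\mathbb E\tilde f^j$. Taking $j=p$ gives $|\mathbb Ef^p-\mathbb E\tilde f^p|\le\tilde M^p/2$. Since $p$ is even and $\|f\|_p\ge1$, we obtain $\tilde M\le2\|f\|_p$.

Keep the words of grade at most $n_0=\lceil5p/\log_2p\rceil$. The error is at most $p^{-n_0}\tilde M^j\le16^{-p}\|f\|_p^j$. Collecting powers of $\tilde f$ in Lemma 3 defines the $W_{j,l}$. They have degree at most $\sigma n_0$ and $L^2$ norm at most $p^{O(n_0)}=2^{O(p)}$.

It remains to count operations. Since $R_k=R_{k-1}^2$, a word of grade $n$ is a sum of $R_0^{O(n)}$ products of directional derivatives. The chain rule turns each into at most $p^n$ products of derivatives of $\mathsf f$. Each derivative is computed as a polynomial in $z$ in time $(dR_0)^{O(1)}$. Each product has at most $(2R_0+1)^{\sigma n}$ monomials. For $n\le n_0$, all these counts are $2^{O(p)}$. □

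## V. A Single-Exponential Algorithm

The two constructions now yield the main results.

*Theorem 3 (Moments):* Under Assumptions 1 and 2, let $f$ be any polynomial of degree at most $\sigma$, let $\rho\ge1$ be an integer, and let $0<\delta<1$. A deterministic algorithm computes, in time $(2^\rho d/\delta)^{O(1)}$, numbers $m_j$ with

$$|m_j-\mathbb Ef^j|\le\delta\|f\|_\rho^j,\qquad j=0,\dots,\rho .$$

In particular, for even $\rho$ it computes $\mathbb Ef^\rho$ with relative error $\delta$.

*Proof.* Normalize $\|f\|_2=1$, the zero polynomial being trivial. Let $p$ be as in Section IV. Suppose first that a number $M\ge\|f\|_p$ is known. We show how to compute every $\mathbb Ef^j$, $j\le p$, within $8^{-p}M^j$ in time $2^{O(p)}$.

Apply Theorem 2. Expand the $W_{j,l}$ in the product orthonormal basis $\phi_\alpha(z)=\prod_i\phi_{i,\alpha_i}(z_i)$. There are $2^{O(p)}$ coefficients, and their moduli sum to at most $2^{C_1p}$. It suffices to compute each $\mathbb E[\tilde f^{\,l}\phi_\alpha]$ within $2\cdot2^{-(C_1+4)p}M^l$.

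Let $J=C_2p$, with $C_2$ a large integer. Replace each continuous marginal of $z$ by its Gauss rule with $\sigma J+1$ nodes. This is a probability measure that preserves moments up to degree $2\sigma J$. Thus $\mathbb E[\tilde f^{\,l}\phi_\alpha]$, $\mathbb E\tilde f^{2J}$ and $\mathbb E\phi_{i,\alpha_i}^2=1$ are unchanged.

Write $(\arcsin u)^l=\sum_ma_mu^m$. The coefficients are nonnegative and sum to $(\pi/2)^l$. The trigonometric polynomial

$$S_l(w)=\sum_{m<J}a_m\sin^mw$$

has Fourier coefficients of total modulus at most $2^l$. Moreover,

$$|w^l-S_l(w)|\le2^{l+1}|w|^J\qquad\text{for all real }w. \tag{10}$$

For $|w|\le\pi/2$ this follows by bounding the tail of the series. For $|w|>\pi/2$, both $|w|^l$ and $|S_l(w)|$ are at most $|w|^J$.

By (3), we may take $M'=CC_2^\sigma M\ge2\|\tilde f\|_{2J}$. Then (10) and the Cauchy–Schwarz inequality give

$$\big|\mathbb E[\tilde f^{\,l}\phi_\alpha]-M'^{\,l}\,\mathbb E[S_l(\tilde f/M')\phi_\alpha]\big|\le2\,(2CC_2^\sigma)^p\,2^{-C_2p}M^l .$$

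For large $C_2$, this is at most $2^{-(C_1+4)p}M^l$.

Each $e^{\mathrm im\tilde f/M'}$ is a test. Multiplying the $i$th discrete marginal by $\phi_{i,\alpha_i}$ gives a signed measure of total variation at most one. Theorem 1, with $P$ a large multiple of $p$, therefore computes the remaining expectation to the required accuracy.

To find $M$, start from $M=(Cp)^\sigma$, which is valid by (3). Estimate $\mathbb Ef^p$. If the estimate and its error bound certify $\mathbb Ef^p\le(M/2)^p$, halve $M$ and repeat. Since $\|f\|_p\ge1$, this stops after $O(\log p)$ steps. At that point

$$\mathbb Ef^p\ge(2^{-p}-2\cdot8^{-p})M^p\ge4^{-p}M^p,$$

so $M\le4\|f\|_p$.

By (3), the final error for $j\le\rho\le p$ is at most

$$8^{-p}\big(4(Cp/\rho)^\sigma\big)^\rho\|f\|_\rho^j .$$

This is at most $\delta\|f\|_\rho^j$ when $p$ is a sufficiently large even multiple of $\rho+\lceil\log_2(d/\delta)\rceil$. □

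*Remark 1 (Finite precision):* The normalizing square roots and the Gauss rules are obtained from rational data, to any number of bits, in polynomial time. Every later quantity is a sum of $2^{O(p)}$ products of $p^{O(1)}$ such numbers or of complex exponentials of modulus one. All comparisons tolerate small errors. Hence a number of bits polynomial in $p$ and the input length suffices.

*Theorem 4 (Kinship relaxation):* Under Assumptions 1 and 2, let $f\ge-1$ on the support of $q$, and let $\kappa$ be any kinship polynomial of degree $\rho$. Then $V_\kappa$ can be computed deterministically with relative error $\delta$ in time $(2^\rho d/\delta)^{O(1)}$.

*Proof.* Put $g=1+f\ge0$, assume $\|g\|_\rho>0$, and write $\kappa(w-1)=\sum_ja_jw^j$. The Paley–Zygmund inequality for $g^\rho$, together with (3), gives

$$\mathrm{Prob}\{g\ge\|g\|_\rho/2\}\ge C^{-\rho}.$$

Since $\kappa$ is nonnegative and nondecreasing,

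$$0\le\kappa(w-1)\le C^\rho V_\kappa\qquad\text{for }0\le w\le\|g\|_\rho/2. \tag{11}$$

A polynomial of degree $\rho$ bounded by one on $[0,1]$ has coefficients of total modulus at most $C^\rho$. Hence $\sum_j|a_j|\,\|g\|_\rho^j\le C^\rho V_\kappa$. Apply Theorem 3 to $g$ with accuracy $\delta C^{-\rho}$, and output $\sum_ja_jm_j$. □

The same method supplies the cuts needed by localization algorithms.

*Corollary 1 (Separation):* In the setting of (2) and Theorem 4, let $\mathcal X\subset\mathbb R^{n_x}$ be bounded and convex, let $0<\epsilon<1$, and let $f$ be differentiable in $x$. Suppose the polynomials $f(x,\cdot)$ and $h_i=\partial_{x_i}f(x,\cdot)$ are given, together with $B\ge1$ such that $\operatorname{diam}(\mathcal X)\|h_i\|_2\le B$ for all $i$. In time $(2^\rho dn_xB/(\delta\epsilon))^{O(1)}$ one can either certify that $V_\kappa(x)\le(1+\delta)\epsilon$, or find a vector $v$ with $v^\top(x'-x)<0$ for every $x'\in\mathcal X$ satisfying (2).

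*Proof.* Write $V=V_\kappa(x)$. Theorem 4, with accuracy $\delta/8$, certifies either $V\le(1+\delta)\epsilon$ or $V\ge(1+\delta/4)\epsilon$. In the second case, $V-\epsilon\ge\delta\epsilon(1+V)/10$.

Put $\Lambda=\max(2,\|g\|_\rho)$. From (11) and $\kappa(0)=1$ we get $\sum_j|a_j|(2\Lambda)^j\le C^\rho(1+V)$. For $\|h_i\|_2>0$, let $h=h_i/((C\rho)^\sigma\|h_i\|_2)$, so that $\|h\|_\rho\le1$.

Apply Theorem 3 with accuracy $\delta'$ to $g+th$, for $t=0,1/\rho,\dots,1$. This gives the polynomial $t\mapsto\mathbb E\kappa(f+th)$ at these points within $\delta'C^\rho(1+V)$. Interpolation and differentiation at zero give $\partial_{x_i}V$ within $\delta'C^\rho(1+V)\|h_i\|_2$.

With $\delta'=\delta\epsilon/(C^\rho n_xB)$, the resulting vector satisfies $|v-\nabla V|\operatorname{diam}(\mathcal X)<V-\epsilon$. Convexity gives $\nabla V^\top(x'-x)\le\epsilon-V$, and the claim follows. □

## VI. Lower Bounds: Uniform Uncertainty on a Box

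In this section $q$ is uniform on $[-1,1]^d$. We first record what two classical arguments imply for the method of [5].

*Proposition 1:* Let $\kappa$ be a kinship polynomial of degree $\rho$. A cubature rule that gives $V_\kappa$ exactly for every $f\ge-1$ of degree at most $\sigma$ has at least $\binom{d+\lfloor\sigma\rho/2\rfloor}{d}$ nodes. Moreover, if $V_\kappa\le\epsilon$ for some such $f$ with $\mathbb Ef\ge-1/2$, then $\rho\ge\frac12\ln(1/\epsilon)$.

*Proof.* Apply the rule to $tf$ for small $t$ and compare coefficients of $t^\rho$. It integrates $f^\rho$ exactly for every $f$ of degree at most $\sigma$. By polarization, it is exact in degree $\sigma\rho$. With fewer nodes than stated, a nonzero polynomial of degree at most $\lfloor\sigma\rho/2\rfloor$ would vanish at all of them. Its square would contradict exactness.

For the second claim, Jensen's inequality and monotonicity give $0\le\kappa\le\epsilon$ on $[-1,-1/2]$. The extremal growth of the Chebyshev polynomial $T_\rho$ then gives $1=\kappa(0)\le\epsilon T_\rho(3)\le\epsilon e^{2\rho}$. □

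The next theorem applies to all deterministic algorithms. The Gap Exponential Time Hypothesis (Gap-ETH) [8], [17] concerns 3-CNF formulae with $n$ variables and $O(n)$ clauses. It asserts that, for some $c,\gamma>0$, time $O(2^{cn})$ does not suffice to distinguish satisfiable formulae from those in which every assignment violates at least a fraction $\gamma$ of the clauses. The hypothesis FPT $\ne$ W[1] says that $k$-cliques in $n$-vertex graphs cannot be detected in time $\psi(k)n^{O(1)}$ for any computable $\psi$ [9].

*Theorem 5:* Let $\sigma=2$.

(a) Under Gap-ETH, there is $c>0$ such that $V_\kappa$, for $\kappa(w)=(1+w)^\rho$, cannot be computed with relative error $1/2$ in time $2^{c\rho}d^{O(1)}$.

(b) Fix any computable sequence of kinship polynomials with rational coefficients and unbounded degrees. Unless FPT = W[1], their values $V_\kappa$ cannot be computed with relative error $\delta$ in time $\psi(\rho)\,(d\log(2/\delta))^{O(1)}$ for any computable $\psi$.

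*Proof.* (a) The reduction of [12] replaces each 3-clause by ten clauses of at most two literals, using one new variable. The best choice of that variable satisfies seven of them if the original clause holds, and six otherwise. There are $d=O(n)$ variables in all.

Let $g(q)$ be the expected fraction of satisfied clauses when the variables are independent and variable $i$ is true with probability $(1+q_i)/2$. This is a nonnegative quadratic on the box. Put $f=g-1$, so that $V_\kappa=\mathbb Eg^\rho$.

In the negative case, $g\le0.7-\gamma/10$ everywhere. In the positive case, $g\ge0.7-\gamma/20$ on a corner of the box of probability $(\gamma/40)^d$. For $\rho$ a large constant multiple of $d$, the resulting bounds on $V_\kappa$ differ by a factor greater than three. Relative error $1/2$ then separates the two cases. Since $\rho=O(n)$, the claim follows.

(b) Consider a graph and a clique size $k\ge3$. By adding a universal vertex if necessary, assume that $k$ is odd. Choose a member of the sequence of degree $\rho\ge\binom k2$.

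The value $V_\kappa$ is rational, with a known common denominator. Its bit length is at most a computable function of $k$ times a polynomial in the input length. The assumed algorithm therefore recovers it exactly.

For any rational quadratic $f$, interpolation of $\mathbb E\kappa(tf)$ at $\rho+1$ small values of $t$ gives $\mathbb Ef^\rho$. Polarization, using $2^\rho$ such values, gives the mean of any product of $\rho$ quadratics. Shorter products are obtained by taking some factors equal to one.

For $1\le a\le k$ and each vertex $u$, let $Z_{a,u}$ be a sum of $s$ fresh uniform parameters. Define

$$f_{ab}=\sum_{(u,v):\ u\text{ adjacent to }v}Z_{a,u}Z_{b,v},\qquad\Phi(s)=\mathbb E\prod_{a<b}f_{ab}.$$

The $r$th cumulant of $Z_{a,u}$ is $sK_r$, where $K_r$ is that of the uniform law. For even $r$, $K_r=2^rB_r/r\ne0$, with $B_r$ the Bernoulli number.

In each term of the product, every $a$ occurs in $k-1$ factors. The moment–cumulant formula partitions these factors into classes with a common vertex $u$, and each class contributes one factor $s$. Thus $\Phi$ is a polynomial of degree at most $k(k-1)$.

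The coefficient of $s^k$ comes from taking a single class for each $a$. It equals $K_{k-1}^k$ times the number of ordered $k$-cliques. Interpolation in $s$ therefore detects cliques in fixed-parameter time. □

## VII. Conclusions

For constraints of fixed degree in independent log-concave or symmetric $\pm1$ parameters, the kinship relaxation can be evaluated deterministically in time polynomial in $2^\rho$, $d$ and $1/\delta$. The degree of the kinship function no longer enters the exponent of the dimension. Under the stated complexity hypotheses, the exponential dependence on $\rho$ is necessary, and no comparable bound holds for exact evaluation.

The exponent given by the proof is a very large function of $\sigma$, so the result establishes a complexity bound and is not yet a practical method. Assumption 1 is also stronger than the independence assumed in [5]. Whether the same bound holds for arbitrary independent parameters is left open.
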